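# The Exact Order of the Bayesian Regret of PSRL-SSP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the $\tilde O(B_\star S\sqrt{AK})$ Bayesian regret bound of PSRL-SSP, a posterior sampling algorithm for the Stochastic Shortest Path (SSP) problem, can be improved. Here $S$, $A$ and $K$ count states, actions and episodes, while $B_\star$ and $T_\star$ bound the expected cost and the expected hitting time of the optimal policy. The worst-case Bayesian regret is $\Theta(B_\star\sqrt{SAK\log T_\star})$, with no hidden logarithms, once $T_\star\gtrsim(SA)^2$ and $K\ge S^3A\log^3T_\star$. The lower bound holds with unit costs and a prior with independent rows. The extra factor can be polynomially large: on models with costs in $\{0,1\}$ and nonzero transition probabilities at least $(SA)^{-2}$, the rate is $\Theta(B_\star S\sqrt{AK\log(SA)})$. The loss comes from the interaction of the algorithm's two stopping criteria, and changing one of them saves a factor $\sqrt S$ on these models. With zero costs and no bound on the hitting time, a single episode can have infinite Bayesian regret.

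## 1 Introduction

In the SSP model, an agent pays a cost at every step until it reaches a goal. A posterior sampling agent draws a model from its posterior and follows the optimal policy of that model for a period called an epoch. The policy may never reach the goal, so the agent needs a rule for ending epochs.

PSRL-SSP (Jafarnia-Jahromi et al., 2021) uses two rules. An epoch may contain at most one more episode than its predecessor, and it ends when a visit count doubles. The algorithm has Bayesian regret $\tilde O(B_\star S\sqrt{AK})$, against a general lower bound of $\Omega(B_\star\sqrt{SAK})$. In the original analysis, the estimation error gives the main term and the changes of epoch contribute less.

We show that in the worst case it is the epochs that determine the rate. Suppose that, with prior probability $p$, one of about $SA$ actions is a shortcut, and that testing an action takes about $T_\star$ steps. The doubling rule interrupts every test, so each action must be selected about $\log T_\star$ times before anything is learned. The other rule lets the agent draw only about $\sqrt{SAK\log T_\star}$ samples in total. For $p$ of order $\sqrt{SA\log(T_\star)/K}$, the agent therefore typically completes no test, and its regret is of order $B_\star pK$.

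We turn this into a lower bound and prove an upper bound that matches it up to a universal constant. The main difficulty in the upper bound is to avoid a factor $\log K$. The number of doublings grows with $K$, and the rare samples that are badly wrong may be exactly those that trigger them.

**Related Work.** **Online Learning in SSP.** The general lower bound is due to Rosenberg et al. (2020). Cohen et al. (2021) and Tarbouriech et al. (2021) match it up to logarithms, including logarithms of the hitting time or the minimum cost. Chen et al. (2023) show that some dependence on the hitting time is unavoidable for general costs without prior knowledge. We borrow their device of a self-loop with a rare exit. Our main lower bound instead concerns a known prior and positive costs, and other algorithms avoid it. For finite horizons, Zhou et al. (2026) obtain a leading term $\tilde O(\sqrt{SAK})$ with no horizon dependence.

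**Posterior Sampling.** The Bayesian analysis of MDPs goes back to Osband et al. (2013), and linearly growing epochs to Ouyang et al. (2017). Osband and Van Roy (2016) pointed out that an epoch's length can be correlated with its sample. Our results measure the cost of this correlation for PSRL-SSP. Xu et al. (2026) obtain regret $\tilde O(B_\star\sqrt{SAK}+B_\star S^2A)$ with a different algorithm, which optimizes over several draws from an inflated posterior. We know of no earlier lower bound specific to PSRL-SSP, and no improvement of its original upper bound.

**Comparison with Goo and Hong (2026).** These authors prove that finite-horizon posterior sampling has the minimax leading term up to logarithms. Lemma 3 adapts their decomposition of the model error and their variance bound for a difference of value functions. Their epochs coincide with episodes, so the term that dominates here is absent. We also use the count-dependent confidence levels of Audibert and Bubeck (2009) and Bubeck and Liu (2013), and a square-root supermartingale of the kind used for Bayesian consistency by Walker (2004).

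## 2 Preliminaries

There are $S\ge2$ states, $A\ge2$ actions, an initial state $s_{\rm init}$ and an additional goal state $g$. Each pair $z=(s,a)$ has a known cost $c(z)\in[0,1]$. The kernel $\theta_*$ is drawn from a known prior. For a kernel $\theta$, we write $\theta f(z)$ and $\mathrm{sd}_\theta f(z)$ for the mean and standard deviation of $f$ under the row $\theta(\cdot|z)$. A stationary policy is *proper* if it reaches $g$ almost surely from every state.

**Assumption 1.** The prior is concentrated on kernels $\theta$ that have a proper policy, give each improper policy infinite expected cost from some state, and have optimal value function $V(\cdot;\theta)\le B_\star$.

Under this assumption, $V(s;\theta)=\min_a\{c(s,a)+\theta V(\cdot;\theta)(s,a)\}$ with $V(g;\theta)=0$, and every minimizing policy is proper and optimal (Bertsekas and Tsitsiklis, 1991). Fix a measurable tie-breaking rule. Let $\pi(\theta)$ be the selected policy and $\tau(s;\theta)$ its expected time to reach $g$ from $s$.

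**Assumption 2.** The prior is concentrated on kernels with $\tau(\cdot;\theta)\le T_\star$.

If $c\ge c_{\min}>0$, this holds with $T_\star=B_\star/c_{\min}$.

At time $t$ the agent uses $z_t=(s_t,a_t)$ and observes $s_t'$. Then $s_{t+1}=s_t'$, unless $s_t'=g$, in which case a new episode starts at $s_{\rm init}$. Let $T_K$ be the duration of $K$ episodes and $V_*=V(\cdot;\theta_*)$. The Bayesian regret is
$$R_K=\mathbb E\Big[\sum_{t\le T_K}c(z_t)-KV_*(s_{\rm init})\Big].$$
When $\mathbb ET_K<\infty$, telescoping gives
$$R_K=\mathbb E\sum_{t\le T_K}\Delta_t,\qquad \Delta_t=c(z_t)+\theta_*V_*(z_t)-V_*(s_t)\ge0.\tag{1}$$
The symbols $C$, $\lesssim$ and $\gtrsim$ refer to universal constants.

## 3 The PSRL-SSP Algorithm and Its Regret

Let $n_t(z)$ count the uses of $z$ before time $t$, and let $\mu_t$ be the posterior at time $t$. Epoch $\ell$ starts at time $t_\ell$. The agent draws $\theta_\ell\sim\mu_{t_\ell}$ and follows $\pi(\theta_\ell)$. Let $K_\ell$ be the number of goal visits in the epoch, with $K_0=1$, and call $H_\ell=K_{\ell-1}+1$ its *quota*. The epoch ends as soon as either criterion fires:

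- **(C1)** The goal has been visited $H_\ell$ times in the epoch.
- **(C2)** $n_t(z)>2n_{t_\ell}(z)$ for some pair $z$.

**Main Results.** We begin with the lower bound.

**Theorem 1.** *There is a universal $C_0$ such that the following holds for all $T_\star\ge C_0(SA)^2$, $0<B_\star\le T_\star$ and $K\ge1$. For the constant cost $c\equiv B_\star/T_\star$, some prior with independent rows satisfies Assumptions 1 and 2 and gives PSRL-SSP regret*
$$R_K\gtrsim B_\star\min\big\{K,\sqrt{SAK\log T_\star}\big\}.$$

Jafarnia-Jahromi et al. also run the algorithm with the perturbed cost $\max\{c,\epsilon\}$. This leaves a constant cost constant, so Theorem 1 holds for every choice of $\epsilon$.

**Theorem 2.** *Under Assumptions 1 and 2, PSRL-SSP satisfies, for every $K$,*
$$R_K\lesssim B_\star\sqrt{SAK\log(SAT_\star)}+B_\star S^2A\log^2(SAT_\star).$$

This bound contains no $\log K$ and allows zero costs without perturbation. For $T_\star\ge C_0(SA)^2$ and $K\ge S^3A\log^3T_\star$, the two theorems give
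$$\sup_{\text{costs, priors}}R_K=\Theta\big(B_\star\sqrt{SAK\log T_\star}\big).$$
In terms of the minimum cost, the rate is $B_\star\sqrt{SAK\log(B_\star/c_{\min})}$. For unit costs it is $B_\star\sqrt{SAK\log B_\star}$.

Hitting times can be exponential in $S$ even when no entry of the model is very small. The original factor $S$ then becomes necessary.

**Theorem 3.** *For all $S\ge101$, $A\ge2$ and $K\ge1$, there are costs in $\{0,1\}$ and a prior satisfying Assumption 1 with $B_\star=2$, whose kernels have all nonzero entries at least $(SA)^{-2}$, such that PSRL-SSP has*
$$R_K\gtrsim\min\big\{K,\ S\sqrt{AK\log(SA)}\big\}.$$

Such kernels satisfy Assumption 2 with $T_\star=S(SA)^{2S}$. Theorem 2 therefore matches Theorem 3 for $K\ge S^6A\log^3(SA)$. The next result shows that the loss is due to the algorithm.

**Theorem 4.** *Replace every quota by $H_\ell=1$. Under Assumptions 1 and 2, the resulting algorithm satisfies*
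$$R_K\lesssim B_\star\sqrt{SAK\log K}+B_\star S^2A\log^2(SAKT_\star).$$

On the prior of Theorem 3 with $K=(SA)^8$, this variant beats PSRL-SSP by a factor $\Omega(\sqrt S)$. Finally, Assumption 2 cannot be dropped.

**Theorem 5.** *For $S=3$ and $A=2$, there are costs in $\{0,1\}$ and a prior satisfying Assumption 1 with $B_\star=3/2$ under which both algorithms have $R_1=\infty$.*

## 4 Theoretical Analysis

We prove Theorem 1 here and outline the proof of Theorem 2. The remaining proofs are in Appendix A.

**Counting Epochs.** Let $\Gamma_\ell$ be the length of epoch $\ell$, and put
$$m_\ell(z)=n_{t_\ell}(z)+1,\qquad D_\ell=H_\ell-K_\ell\ge0.$$
The epoch uses $z$ at most $m_\ell(z)$ times, with equality exactly when (C2) fires at $z$. Call an epoch *cut* if (C2) fires in it or it is the last one. Every other epoch ends at the goal and has $D_\ell=0$. Let $L$ be the number of epochs and $N$ the number of cut epochs.

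**Lemma 1.** *The following hold on any finite trajectory with at most $K$ goal visits.*

*(a) For $x\ge1$, (C2) fires at most $SA\log_2(2x)$ times at a pair with $m_\ell(z)\le x$. In particular, at most $1+SA\log_2(2x)$ cut epochs have length at most $x$.*

*(b) $L\le K+N$ and $\sum_\ell H_\ell\le3K+N$.*

*(c) $\sum_{\ell\le j}D_\ell\le j+1$, and $\sum_{\ell\in I}D_\ell\le|I|+2\sqrt{K|I|}$ for any set $I$ of epochs.*

*(d) $L\le N+4\sqrt{KN}$, and an epoch that starts in episode $k$ has $H_\ell\le4\sqrt k$.*

**Proof of Theorem 1.** Put $\omega=T_\star/5$ and measure costs in units of $B_\star/T_\star$. The states form a cycle $0,1,\dots,S-1$, with $s_{\rm init}=0$. There are three kinds of pairs.

- Every state has a *move* action, which leads to the next state.
- State $0$ has a *wait* action, which reaches $g$ with probability $1/(4\omega)$ and otherwise stays.
- The other $n=S(A-1)-1\ge SA/4$ pairs are *levers*. Pulling a lever leaves the state unchanged with probability $1-1/\omega$. Otherwise the lever *releases*: a good lever leads to $g$, and a bad one to the next state.

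Each lever is good independently with probability $q$, where
$$\bar N=1+SA\log_2\big(2(400\omega)^4\big),\qquad \bar L=\big\lfloor\bar N+4\sqrt{K\bar N}\big\rfloor+1,\qquad q=\frac{\log\omega}{4\bar L}.\tag{2}$$
Thus $nq\le1$ and $nq\gtrsim\min\{1,\sqrt{SA\log(\omega)/K}\}$.

A bad lever is strictly worse than moving. If all levers are bad, the optimal policy moves to $0$ and waits, taking expected time at most $S+4\omega\le T_\star$. Otherwise it moves to the nearest good lever and pulls it, taking expected time at most $S+\omega\le2\omega$. In this second case, waiting has gap
$$\Delta_t=1-V_*(0)/(4\omega)\ge1/2.$$
Both assumptions hold.

Until the first release, all kernels have the same likelihood, so the posterior equals the prior. Up to that time the algorithm agrees with a *blind run*, in which the samples are independent draws from the prior and levers never release. Decide the releases by independent coins, one for each pull. The blind run and the coins are independent of $\theta_*$.

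Let $X_z$ count the samples, among the first $\bar L$, in which lever $z$ is good. Then $\mathbb E2^{X_z}=(1+q)^{\bar L}\le\omega^{1/4}$. Consider the following events:

1. $\sum_z2^{X_z}\le\omega/8$.
2. For every $k$, episode $k$ of the blind run contains at most $64\omega k^{1/4}$ waits.
3. None of the first $\lfloor\omega/8\rfloor$ coins causes a release.

They fail with probabilities at most $8n\omega^{-3/4}$, $\sum_k2e^{-16k^{1/4}}$ and $1/8$, respectively. For large $C_0$, all three hold together with probability at least $1/2$. Assume that they do, and consider the first $\bar L$ epochs of the blind run.

By (C2), lever $z$ is pulled fewer than $2^{X_z}$ times, so there are at most $\omega/8$ pulls in total. At most $\omega/8$ epochs have a good lever in their sample. A given move pair is used at most once in each such epoch, and at most once in each maximal stretch of other epochs. Hence each pair other than wait is used at most $\omega$ times.

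An epoch starting in episode $k$ meets at most $4\sqrt k$ episodes, all of index at most $5k$. It therefore contains at most $400\omega k^{3/4}$ waits. If (C2) fires at the wait pair, the number of waits in the epoch is $m=m_\ell(\text{wait})\ge k$. It follows that $m\le400\omega m^{3/4}$, so $m\le(400\omega)^4$.

By Lemma 1(a), (C2) fires at most $\bar N-1$ times. By Lemma 1(d) and (2), the blind run completes $K$ episodes in fewer than $\bar L$ epochs. By event 3, the real run completes them without a release.

Each wait succeeds with probability $1/(4\omega)$, and we have just shown that the expected number of successes before the first release is at least $K/2$. The expected number of waits before that release is thus at least $2\omega K$. This number is independent of $\theta_*$, and some lever is good with probability at least $nq/2$. Identity (1) applies by Lemma 2 below, and gives
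$$R_K\ge\frac{B_\star}{T_\star}\cdot\frac12\cdot\frac{nq}2\cdot2\omega K=\frac{B_\star Knq}{10}.\qquad\blacksquare$$

**Outline of the Upper Bound.** Rescale the costs so that $B_\star=1$. This does not change the algorithm. Put
$$\lambda=\log(SAKT_\star),\qquad\lambda_\star=\log(SAT_\star),\qquad\lambda_0=\log(SAK\lambda).$$
Let $\mathcal F_{t_\ell}$ be the history just before $\theta_\ell$ is drawn. Given this history, $\theta_\ell$ and $\theta_*$ are independent with law $\mu_{t_\ell}$. We call this the *sampling property*. The first step controls the duration of the run.

**Lemma 2.** *We have $\mathbb ET_K\le e^{C\lambda}$ and $\mathbb EN\lesssim SA\lambda$. If $X_\ell\in[0,1]$ is determined by $(\mathcal F_{t_\ell},\theta_\ell,\theta_*)$, then*
$$\mathbb E\sum_\ell X_\ell\Gamma_\ell\le2T_\star\,\mathbb E\sum_\ell X_\ell H_\ell+CT_\star^2S^2A\lambda^2.$$

Let $\hat\theta_\ell$ be the empirical kernel at time $t_\ell$, with a fixed default on unvisited rows. Define $\xi_\ell(\theta,z)$ as the least $x\ge1$ such that
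$$|(\hat\theta_\ell-\theta)f(z)|\le4\,\mathrm{sd}_\theta f(z)\sqrt{x/m_\ell(z)}+2x/m_\ell(z)$$
for $f=V(\cdot;\theta)$ and for the $S+1$ indicators of single states. Note that $\xi_\ell(\theta,z)\le m_\ell(z)$.

For $t$ in epoch $\ell$, write
$$V_\ell=V(\cdot;\theta_\ell),\quad m_t=m_\ell(z_t),\quad v_t=\big(\mathrm{sd}_{\theta_*}V_*(z_t)\big)^2,\quad\xi_t=\max_{\theta\in\{\theta_*,\theta_\ell\}}\xi_\ell(\theta,z_t).$$
Let $o_\ell=V_*(s_{\rm init})-V_\ell(s_{\rm init})$ be the optimism of the sample. The regret has an estimation part and an epoch part,
$$R^{\rm est}=\mathbb E\sum_t\sqrt{v_t\xi_t/m_t},\qquad R^{\rm ep}=\mathbb E\sum_\ell D_\ell\,(o_\ell)_+.$$

**Lemma 3.** *$R_K\lesssim R^{\rm est}+R^{\rm ep}+S^2A\lambda^2$, and $\mathbb E\sum_tv_t\le2(K+R_K)$.*

We bound each part twice. The first bound serves for moderate $K$. The second has no $\log K$ in its main term and serves for large $K$.

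**Lemma 4.** *$R^{\rm est}\lesssim\sqrt{SA\lambda_0(K+R_K)}$, and $R^{\rm est}\lesssim\sqrt{SA\lambda_\star(K+R_K)}+T_\star^2S^2A\lambda^2$.*

**Lemma 5.** *$R^{\rm ep}\lesssim\sqrt{SAK\lambda}+SA\lambda$, and $R^{\rm ep}\lesssim\sqrt{SAK\lambda_\star}+T_\star SA\lambda^2$.*

The second bound of Lemma 5 is the main step. After about $\sqrt K$ epochs, the posterior mass of optimistic models is of order $K^{-1/2}$, up to a factor independent of $K$. That factor may be exponential in $S$, $A$ and $T_\star$, but polynomially many further observations remove it. Those observations account for only logarithmically many doublings per pair.

## Conclusions

The bound of PSRL-SSP can be improved to $B_\star\sqrt{SAK\log T_\star}$ and no further, for large $T_\star$ and $K$. When $\log T_\star$ is of order $S$, this is the original rate $B_\star S\sqrt{AK}$. The lower bound applies to this algorithm and not to all forms of posterior sampling, as Theorem 4 shows. We have not determined the optimal additive term, or the exact logarithmic factor when $T_\star<C_0(SA)^2$.

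## A Proofs

We use two facts repeatedly. If step $t$ is the $i$th use of its pair, then $m_t\ge i/2$. Also, in an expected sum over a run of finite expected length, $\theta_*f(z_t)$ may be replaced by $f(s_t')$ whenever $f$ is uniformly bounded and determined by $\theta_*$, the past and the current sample.

### A.1 Proof of Lemma 1

When (C2) fires at $z$, we have $m_{\ell+1}(z)=2m_\ell(z)$ and $\Gamma_\ell\ge m_\ell(z)$. This gives (a). Every epoch that is not cut contains a goal visit, and $\sum_\ell H_\ell\le K+1+L$. This gives (b).

Summing the definition of $D_\ell$ gives $\sum_{\ell\le j}D_\ell=j+1-K_j$. Next,
$$D_\ell(D_\ell-1)+K_\ell(K_\ell-1)\le H_\ell(H_\ell-1)=K_{\ell-1}(K_{\ell-1}-1)+2K_{\ell-1}.$$
Summing over $\ell$ yields
$$\sum_{\ell\le j}D_\ell(D_\ell-1)+K_j(K_j-1)\le2\sum_{\ell\le j}K_{\ell-1}\le4K.$$
Since $D\le1+\sqrt{D(D-1)}$ for nonnegative integers $D$, Cauchy–Schwarz gives (c). It follows that
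$$L=\sum_\ell D_\ell+K_L-1\le N+2\sqrt{KN}+2\sqrt K.$$
If epoch $\ell$ starts in episode $k$, the summed inequality with $j=\ell-1$ gives $K_{\ell-1}(K_{\ell-1}-1)\le2k$. Hence $H_\ell\le2+\sqrt{2k}$, which proves (d). ∎

### A.2 Proof of Lemma 2

First truncate the run at a deterministic time, and put $\Lambda=\log_2(2T_K)$. By Lemma 1, $N\le1+SA\Lambda$.

We use Bernstein's maximal inequality (Freedman, 1975). For i.i.d. centered variables $Z_i$ with $|Z_i|\le1$ and variance $v$, it states that
$$\mathbb P\Big(\max_{n\le r}|Z_1+\dots+Z_n|>\sqrt{2rvx}+x\Big)\le2e^{-x}.$$
Given $\theta_*$, the successors of a pair can be read from an i.i.d. sequence. Taking $r=2^{j+1}$ gives, for all $z$, $j\ge0$ and $x\ge1$,
$$\mathbb P\big(\xi_\ell(\theta_*,z)>x\text{ for some }\ell\text{ with }2^j\le m_\ell(z)<2^{j+1}\big)\le2(S+2)e^{-x}.\tag{3}$$
For each fixed $\ell$, the sampling property gives the same bound for $\theta_\ell$.

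Let $\iota$ be the maximum of $\xi_\ell(\theta,z)$ over all $\ell\le L$, all $z$ and $\theta\in\{\theta_*,\theta_\ell\}$. Take a union bound over $(\ell,j,z)$ at level $x+2\log(SA\ell(j+1))$. Since $L\le K+N$ and $j+1\le\Lambda$, we get
$$\iota\le\xi_0+C\log(SAK\Lambda),\qquad\text{where }\xi_0\ge0\text{ and }\mathbb P(\xi_0>x)\le Ce^{-x}.\tag{4}$$

The inequality $|a-b|\le4\sqrt{bu}+2u$ implies $|\sqrt a-\sqrt b|\le5\sqrt u$. Apply this to each entry of row $z_t$. For $\theta\in\{\hat\theta_\ell,\theta_\ell\}$, we obtain
$$\big\|\sqrt{\theta(\cdot|z_t)}-\sqrt{\theta_*(\cdot|z_t)}\big\|_2\le\rho_t:=10\sqrt{(S+1)\iota/m_t}.\tag{5}$$
Moreover, $Q:=\sum_t\rho_t^2\lesssim S^2A\iota\Lambda$.

Write $\tau_\ell=\tau(\cdot;\theta_\ell)$. Total variation distance is at most the norm in (5), so
$$1=\tau_\ell(s_t)-\theta_\ell\tau_\ell(z_t)\le\tau_\ell(s_t)-\theta_*\tau_\ell(z_t)+\tfrac12+\tfrac12T_\star^2\rho_t^2.$$
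Multiply by $X_\ell$, sum, and take expectations. Epoch $\ell$ meets at most $H_\ell$ episodes, and within each of them $\tau_\ell(s_t)-\tau_\ell(s_t')$ telescopes to at most $T_\star$. Therefore
$$\mathbb E\sum_\ell X_\ell\Gamma_\ell\le2T_\star\mathbb E\sum_\ell X_\ell H_\ell+T_\star^2\mathbb EQ.\tag{6}$$

Take $X_\ell=1$. Lemma 1(b), (4), the bound $\Lambda^2\lesssim\sqrt{T_K}$ and Cauchy–Schwarz give
$$\mathbb ET_K\lesssim T_\star^2S^3A^2K\sqrt{\mathbb ET_K}.$$
Thus $\mathbb ET_K\le e^{C\lambda}$, uniformly in the truncation, which we can now remove. Markov's inequality gives $\mathbb P(\Lambda>C\lambda+x)\le2^{-x}$. Together with (4), this yields
$$\mathbb EN\lesssim SA\lambda,\qquad\mathbb E\iota\lesssim\lambda_0,\qquad\mathbb EQ\lesssim S^2A\lambda^2.\tag{7}$$
Substituting into (6) finishes the proof. ∎

### A.3 Proof of Lemma 3

Put $W_\ell=V_\ell-V_*$ and $e_t=(\theta_*-\theta_\ell)V_\ell(z_t)$, and let $E=\mathbb E\sum_t|e_t|$. The Bellman equation of $\theta_\ell$ gives
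$$\Delta_t=W_\ell(s_t)-\theta_*W_\ell(z_t)+e_t.\tag{8}$$
Over epoch $\ell$, the terms $W_\ell(s_t)-W_\ell(s_t')$ sum to
$$-K_\ell o_\ell+W_\ell(s_{t_\ell})-W_\ell(s_{t_{\ell+1}}).$$
An epoch boundary differs from $s_{\rm init}$ only after a cut epoch, so the boundary terms sum to at most $4N$. The sampling property gives $\mathbb E\sum_\ell H_\ell o_\ell=0$. Hence
$$R_K\le R^{\rm ep}+4\mathbb EN+E.\tag{9}$$

Let $w_t=(\mathrm{sd}_{\theta_*}W_\ell(z_t))^2$. For $|f|\le1$ and $\theta\in\{\hat\theta_\ell,\theta_\ell\}$, center $f$ at $\theta_*f$ and use (5). At the pair $z_t$, this gives
$$\mathrm{sd}_\theta f\le\mathrm{sd}_{\theta_*}f+2\rho_t,\qquad|(\theta-\theta_*)f|\le2\rho_t\,\mathrm{sd}_{\theta_*}f+2\rho_t^2.$$
Following Goo and Hong (2026), split
$$e_t=(\theta_*-\hat\theta_\ell)V_*+(\hat\theta_\ell-\theta_\ell)V_\ell+(\theta_*-\hat\theta_\ell)W_\ell.$$
Bound the first two terms by the definition of $\xi_t$, using $\mathrm{sd}_{\theta_\ell}V_\ell\le\sqrt{v_t}+\sqrt{w_t}+2\rho_t$. Bound the third by the preceding inequality. We obtain $|e_t|\lesssim\sqrt{v_t\xi_t/m_t}+\rho_t\sqrt{w_t}+\rho_t^2$, and so
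$$E\lesssim R^{\rm est}+\Big(\mathbb EQ\cdot\mathbb E\sum_tw_t\Big)^{1/2}+\mathbb EQ.\tag{10}$$

Now write
$$\mathbb E\sum_tw_t=\mathbb E\sum_t\big[W_\ell(s_t')^2-W_\ell(s_t)^2\big]+\mathbb E\sum_t\big[W_\ell(s_t)^2-(\theta_*W_\ell(z_t))^2\big].$$
The first sum telescopes on each intersection of an epoch and an episode. It is at most $N$, because only cut epochs can end away from the goal. By (8), each term of the second sum is at most $2(\Delta_t+|e_t|)$. Thus
$$\mathbb E\sum_tw_t\le\mathbb EN+2(R_K+E).$$
Substitute this into (10), combine with (7) and (9), and solve the resulting quadratic inequality for $R_K+E$. This proves the first claim.

Apply the same expansion to $V_*$. The first sum is then nonpositive. Each term of the second is at most $2c(z_t)$, since $V_*(s_t)-\theta_*V_*(z_t)\le c(z_t)$. As $\mathbb E\sum_tc(z_t)\le K+R_K$, the second claim follows. ∎

### A.4 Proof of Lemma 4

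Let $n(z)$ be the final count of $z$. The variance $v_t$ depends only on $z_t$ and $\theta_*$, and $\sum_{t:z_t=z}m_t^{-1/2}\lesssim\sqrt{n(z)}$. Therefore
$$\sum_t\sqrt{v_t/m_t}\lesssim\Big(SA\sum_tv_t\Big)^{1/2}.\tag{11}$$
The first bound follows from $\xi_t\le\iota$, Cauchy–Schwarz, (7) and Lemma 3.

For the second, put $M_0=(S^2AT_\star)^2K$ and $x(m)=1+\log(1+M_0/m)$. Define
$$X_\ell(\theta)=\max_z\sqrt{\frac{\big(\xi_\ell(\theta,z)-x(m_\ell(z))\big)_+}{m_\ell(z)}}\in[0,1].$$
Then
$$\sqrt{v_t\xi_t/m_t}\le\sqrt{v_tx(m_t)/m_t}+X_\ell(\theta_*)+X_\ell(\theta_\ell).$$

Let $n_0=K/(SA)$. Since $\log(1+u)\le\sqrt u$, we have $x(m)\le C\lambda_\star+\sqrt{n_0/m}$. Also,
$$\sum_{t:z_t=z}n_0^{1/4}m_t^{-3/4}\lesssim(n_0n(z))^{1/4}\le\sqrt{n_0}+\sqrt{n(z)}.$$
Together with (11) and Lemma 3, this gives
$$\mathbb E\sum_t\sqrt{v_tx(m_t)/m_t}\lesssim\sqrt{SA\lambda_\star(K+R_K)}.$$

Integrating (3), and summing over $z$ and $j$, gives
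$$\mathbb E\sup_\ell X_\ell(\theta_*)\lesssim S^2A\sum_{j\ge0}2^{-j/2}\min\{1,2^j/M_0\}\lesssim\frac1{T_\star\sqrt K}.$$
By the sampling property and Lemma 1(b),
$$\mathbb E\sum_\ell H_\ell X_\ell(\theta_\ell)=\mathbb E\sum_\ell H_\ell X_\ell(\theta_*)\lesssim\sqrt K/T_\star+\mathbb EN.$$
By Lemma 2, the two $X_\ell$ terms therefore contribute at most $C\sqrt K+CT_\star^2S^2A\lambda^2$. ∎

### A.5 Proof of Lemma 5

The first bound follows from Lemma 1(c), applied to the cut epochs, and Lemma 2.

For the second, fix $\epsilon\in(0,1]$ and let $h=\lceil4T_\star/\epsilon\rceil$. We will prove
$$\mathbb E\sum_{\ell\le L}D_\ell\mathbf 1\{o_\ell>\epsilon\}\lesssim\sqrt{SAK\log(SAh)}+hSA\lambda.\tag{12}$$
Integrate (12) over $\epsilon\in[1/\lambda,1]$. The range $\epsilon<1/\lambda$ contributes at most $\lambda^{-1}\mathbb E\sum_\ell D_\ell\lesssim\sqrt{SAK}+SA$. Together these give the lemma.

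The last epoch contributes at most $4\sqrt K$ to (12), so we set it aside. We let the algorithm continue beyond episode $K$, which does not affect the earlier epochs. Below, $\mathrm{poly}$ denotes a quantity at most $(SAh)^C$.

**Cells.** Put $\kappa=1/(16Sh^2)$, $\beta=\sqrt{1-\kappa^2}$ and $p=1/(4h)$. Partition the kernels allowed by the assumptions into *cells*, according to $\pi(\theta)$ and the integers $\lfloor\theta(s'|z)/\kappa\rfloor$. The number $J$ of cells satisfies $\log J\le\mathrm{poly}$.

For an ordered pair of cells $u=(U,U')$, let $\mathcal Z_u$ be the set of pairs $z$ for which one of these integers differs by at least $2$ between $U$ and $U'$. Outside $\mathcal Z_u$, the rows of any two kernels in $U\cup U'$ are within total variation distance $2S\kappa$. Call $u$ *bad* if
$$V(s_{\rm init};\theta)-V(s_{\rm init};\theta')>\epsilon\quad\text{for some }\theta\in U,\ \theta'\in U'.$$

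**Claim.** *Let $u$ be bad and $\tilde\theta\in U\cup U'$. Follow the policy of $U'$ in $\tilde\theta$ for $h$ steps from any state, restarting at the goal. Then a pair of $\mathcal Z_u$ is used with probability at least $p$.*

*Proof.* Let $\theta,\theta'$ witness that $u$ is bad. Let $G$ count the goal visits, and let $F$ be the total cost minus $V(s_{\rm init};\theta)G$. The policy's costs are at most $V(\cdot;\theta')\le1$, so $|F|\le h$.

Under $\theta$, the Bellman inequality gives $\mathbb EF\ge-1$. Under $\theta'$, telescoping $\tau$ gives $h\le T_\star(1+\mathbb EG)$, so $\mathbb EG\ge3/\epsilon$. Telescoping $V$ then gives $\mathbb EF\le1-\epsilon\mathbb EG\le-2$. The two trajectory laws are therefore at total variation distance at least $1/(2h)$.

Couple both trajectories with the one under $\tilde\theta$. Their distance is at most the probability in the claim plus $2h\cdot2S\kappa=1/(4h)$. ∎

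Call an epoch *tall* if $H_\ell\ge h$. Quotas increase between cuts, so at most $hN$ of the first $L$ epochs are not tall. These contribute at most $hN$ to the sum in (12).

Call a step *fresh* if its pair has been used fewer than $2h$ times before. There are at most $2hSA$ fresh steps. Call a step *useful for $u$* if it is fresh or uses $\mathcal Z_u$. A tall epoch that ends in fewer than $h$ steps must contain a fresh step, by (C2). The claim thus implies:

> (U) If $u$ is bad, $\theta_*\in U\cup U'$, and a tall epoch has its sample in $U'$, then with probability at least $p$ the epoch contains a useful step among its first $h$ steps.

**Step 1: the first $\sqrt K$ tall epochs.** Fix a bad $u$ and put $\Psi_t^u=\sqrt{\mu_t(U)\mu_t(U')}$. In Steps 1 and 2, supermartingales refer to the agent's history, which includes the samples but not $\theta_*$.

Let $r$ and $r'$ be row $z_t$ averaged over the posterior restricted to $U$ and to $U'$, respectively. Bayes' rule gives
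$$\mathbb E[\Psi^u_{t+1}\mid\text{history},z_t]=\Psi_t^u\sum_{s'}\sqrt{r(s')r'(s')}\le\Psi_t^u\,\beta^{\mathbf 1\{z_t\in\mathcal Z_u\}}.\tag{13}$$
The inequality holds because $r$ and $r'$ are at total variation distance at least $\kappa$ when $z_t\in\mathcal Z_u$.

Let $\phi_t=\Psi_t^u\beta^{f_t}$, where $f_t$ counts the fresh steps before $t$. This is a supermartingale whose conditional mean contracts by $\beta$ at every useful step.

Let $\nu_i$ be the start of the $i$th tall epoch. Condition on the history there and on a sample in $U'$. Let $\nu'$ be the time after $h$ steps or the end of the epoch, whichever is earlier. Let $\mathcal E$ be the event that no useful step occurs in between. The contraction gives
$$\mathbb E\phi_{\nu'}\le\beta\phi_{\nu_i}+(1-\beta)\mathbb E[\phi_{\nu'}\mathbf 1_{\mathcal E}].$$
By Cauchy–Schwarz and (U),
$$\mathbb E[\Psi^u_{\nu'}\mathbf 1_{\mathcal E}]\le\sqrt{\mathbb P(\theta_*\in U,\mathcal E)\,\mathbb P(\theta_*\in U',\mathcal E)}\le(1-p)\Psi^u_{\nu_i}.$$
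Hence $\mathbb E\phi_{\nu'}\le(1-\alpha)\phi_{\nu_i}$, where $\alpha=(1-\beta)p$.

The sample lies in $U'$ with probability $\mu_{\nu_i}(U')\ge\phi_{\nu_i}^2$. Put $x_i=\mathbb E[\phi_{\nu_i};\nu_i<\infty]$. Optional stopping and Jensen's inequality give $x_{i+1}\le x_i-\alpha x_i^3$, and thus $x_i\le(\alpha i)^{-1/2}$.

Take $M=\lceil\sqrt K\rceil$ and $\nu=\nu_M$. Then
$$\mathbb E[\Psi^u_\nu;\nu<\infty]\le\beta^{-2hSA}(\alpha M)^{-1/2}.\tag{14}$$
At most $M+hN$ of the first $L$ epochs precede $\nu$. By Lemma 1(c), they contribute at most $M+hN+1$ to the sum in (12).

**Step 2: unlikely pairs of cells.** For $t\ge\nu$, let $\tilde n_t(\mathcal Z)$ count the uses of a set $\mathcal Z$ during $[\nu,t)$. By (13),
$$Y_t=\sum_{u\text{ bad}}\Psi_t^u\,\beta^{-\tilde n_t(\mathcal Z_u)}$$
is a nonnegative supermartingale. Put $Y^*=\sup_{t\ge\nu}Y_t$, with $Y^*=0$ if $\nu=\infty$, and define
$$b=\frac{\log_+(J\sqrt M\,Y^*)}{\log(1/\beta)}.$$
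The maximal inequality and (14) give
$$\mathbb P(J\sqrt MY^*>y)\le J^3\beta^{-2hSA}\alpha^{-1/2}/y.$$
Consequently $\mathbb Eb\le\mathrm{poly}$, a bound independent of $K$.

Let $u_\ell$ be the pair of cells containing $(\theta_*,\theta_\ell)$. If $o_\ell>\epsilon$, then $u_\ell$ is bad. Among tall epochs with $t_\ell\ge\nu$ and $u_\ell$ bad, call $\ell$ *active* if $(\Psi^{u_\ell}_{t_\ell})^2>1/(J^2M)$, and *dormant* otherwise.

The sampling property gives $\mathbb P(u_\ell=u\mid\mathcal F_{t_\ell})=(\Psi^u_{t_\ell})^2$. So an epoch is dormant with conditional probability at most $1/M$. Dormant epochs therefore contribute at most
$$\frac1M\,\mathbb E\sum_{\ell\le L}H_\ell\le3\sqrt K+\mathbb EN$$
to (12). By the definition of $b$, every active epoch satisfies
$$\tilde n_{t_\ell}(\mathcal Z_{u_\ell})\le b.\tag{15}$$

**Step 3: active epochs.** Call a use of $\mathcal Z_{u_\ell}$ in an active epoch a *hit*. By (15), at most $SA(b+1)$ active epochs contain a hit. At most $2hSA$ contain a fresh step. Activity is determined by $(\mathcal F_{t_\ell},\theta_\ell,\theta_*)$, so (U) bounds the expected number of active epochs by
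$$SA(\mathbb Eb+1+2h)/p\le\mathrm{poly}.$$

In an active epoch, let $\Gamma_{\ell,j}$ be the time until the $j$th hit or the end of the epoch, whichever is earlier. By the claim, its conditional mean is at most $jh/p$. Hence
$$\zeta=\sum_{\ell\text{ active}}\ \sum_{j\ge1}\Gamma_{\ell,j}/j^3\qquad\text{satisfies}\qquad\mathbb E\zeta\le\mathrm{poly}.$$

Put $j_0=\lfloor SAb\rfloor+1$. An active epoch with at least $j_0$ hits uses some $z\in\mathcal Z_{u_\ell}$ more than $b$ times. By (15), this $z$ belongs to $\mathcal Z_{u_{\ell'}}$ for no later active epoch $\ell'$. There are therefore at most $SA$ such epochs.

Every other active epoch has length $\Gamma_{\ell,j_0}\le\zeta j_0^3$. By Lemma 1(a), the number $N'$ of active cut epochs is at most
$$SA+1+SA\log_2(2+2\zeta j_0^3).$$
Apply Jensen's inequality separately to $\log(1+\zeta)$ and $\log j_0$. This gives $\mathbb EN'\lesssim SA\log(SAh)$.

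By Lemma 1(c), active epochs contribute at most $\mathbb EN'+2\sqrt{K\mathbb EN'}$. Adding all the contributions proves (12). ∎

### A.6 Proofs of Theorems 2 and 4

Insert the first bounds of Lemmas 4 and 5 into Lemma 3, use $\lambda_0\le2\lambda$, and solve for $R_K$. Do the same with the second bounds. This gives
$$R_K\lesssim\sqrt{SAK\lambda}+S^2A\lambda^2\qquad\text{and}\qquad R_K\lesssim\sqrt{SAK\lambda_\star}+T_\star^2S^2A\lambda^2.$$
If $K\le(SAT_\star)^5$, then $\lambda\le6\lambda_\star$ and the first inequality proves Theorem 2. Otherwise $T_\star^2S^2A\lambda^2\lesssim K^{2/5}\log^2K\lesssim\sqrt K$, and the second proves it.

Now set all quotas to $1$. Parts (a) and (b) of Lemma 1 still hold, and Lemmas 2–4 use no other part. Since $D_\ell\le1$, we have $R^{\rm ep}\le\mathbb EN$. Thus
$$R_K\lesssim\sqrt{SAK\lambda_0}+S^2A\lambda^2.$$
If $K\ge\max\{SA,\lambda\}$, then $\lambda_0\le3\log K$. Otherwise the first term is at most a constant times the second. This proves Theorem 4. ∎

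### A.7 Proof of Theorem 3

We replace the rare releases of Theorem 1 by long corridors shared among the levers. Put $d=\lfloor(S-1)/4\rfloor\ge25$ and $\omega=(SA)^{d-1}$. The model has the following parts, and its costs are zero unless stated otherwise.

- A line of $d$ states starts at $s_{\rm init}$. Each state but the last has an action that moves forward. At $s_{\rm init}$ there is also a *quit* action, which costs $1$ and leads to $g$.
- The other $n=d(A-1)\ge SA/10$ pairs on the line are levers, labeled by $x=i/(n+1)$ for $1\le i\le n$. Lever $x$ enters one of three corridors, with probabilities $(1-x)^2$, $2x(1-x)$ and $x^2$.
- Each corridor has $d$ states, the last of which is its *door*. Before the door, every action advances with probability $1/(SA)$ and otherwise returns to $s_{\rm init}$.
- At door $j$, every action leads to a penalty state with probability $y_j$ and otherwise to $g$.
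- At the penalty state, every action costs $1$ and leads to $s_{\rm init}$. Any remaining states are unreachable copies of it.

A pull reaches a door with probability $1/\omega$. We call this a release.

Only $y$ is unknown. Define $\bar N$, $\bar L$ and $q$ by (2). For each lever label $a$, the prior gives mass $q$ to the kernel $\theta^a$ with
$$y=\tfrac14\big(1+a^2,\ 1-a(1-a),\ 1+(1-a)^2\big).$$
The remaining mass goes to the *null* kernel, with $y=(1,1,1)$. All nonzero entries are at least $(SA)^{-2}$.

Under the null kernel, quitting has value $1$ and is the unique optimal action at $s_{\rm init}$. Every improper policy pays the penalty infinitely often.

Under $\theta^a$, every policy is proper. A release of lever $x$ leads to the penalty state with probability $(1+(x-a)^2)/4$. The Bellman equation gives $V(s_{\rm init};\theta^a)=1/3$, and lever $x$ has action value
$$\frac13+\frac{(x-a)^2}{3\omega}.$$
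From $s_{\rm init}$, the optimal policy therefore moves to lever $a$ and pulls it. Quitting has gap $2/3$. Assumption 1 holds with $B_\star=2$.

Define the blind run by drawing the samples from the prior and returning to $s_{\rm init}$ whenever a door would be entered. It agrees with the real run until the first release, and is independent of $\theta_*$.

Let $X_a$ count the draws of $\theta^a$ among the first $\bar L$ samples, and put $\Sigma=\sum_a2^{X_a}$. As before, $\mathbb E\Sigma\le n\omega^{1/4}$. Hence $\Sigma\le\omega^{1/3}$ with probability at least $7/8$. Assume this event, and consider the first $\bar L$ epochs.

An epoch with sample $\theta^a$ pulls a lever other than $a$ at most once, before returning to $s_{\rm init}$. A maximal stretch of null epochs also contains at most one pull. There are at most $2\Sigma+1$ such stray pulls. By (C2), lever $a$ is then pulled at most $2^{X_a}(2\Sigma+2)$ times. The total number of pulls is at most $4\omega^{2/3}\le\omega/8$.

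Each pair other than quit is used at most once between consecutive pulls, and so at most $\omega$ times. In an epoch starting in episode $k$, we have $m_\ell(\text{quit})=k$ and $H_\ell\le4\sqrt k$. So (C2) can fire at quit only if $k\le16$.

By Lemma 1(a) and (d), the blind run finishes within $\bar L$ epochs. A release occurs among the first $\lfloor\omega/8\rfloor$ pulls with probability at most $1/8$. Thus, with probability at least $1/2$ and independently of $\theta_*$, the real run quits $K$ times before any release. By (1),
$$R_K\ge\tfrac23\cdot nq\cdot\tfrac K2\gtrsim\min\big\{K,\sqrt{SAK\log\omega}\big\}.$$
Finally, $\log\omega\gtrsim S\log(SA)$. ∎

### A.8 Proof of Theorem 5

Let $s_{\rm init}=1$. States $1$ and $2$ each have a *switch* action, which costs $1$ and leads to the other state. Each also has a lever, which costs $0$ and releases with probability $1/\omega$, otherwise leaving the state unchanged.

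Exactly one lever is good. Its release leads to $g$, while a release of the other leads to state $3$. There both actions cost $1$ and lead to a uniform state in $\{1,2\}$. Under the prior, the good lever is uniform and independent of $\omega\ge2$, where $\mathbb E\log\omega=\infty$.

The optimal policy goes to the good lever and pulls it. Its values are $0$ at the good state, $1$ at the bad state and $3/2$ at state $3$. Every improper policy has infinite cost, so Assumption 1 holds.

Before the first release, the posterior of the good lever stays uniform. In the blind run, each epoch therefore begins with a switch with probability $1/2$. Each epoch pulls only one lever, so by (C2) the first $r$ epochs contain fewer than $2^r$ pulls.

Given $\omega$, take $r=\lfloor\log_2\omega\rfloor-1$. With probability at least $1/2$, independently of the blind run, none of the first $\lfloor\omega/2\rfloor$ pulls releases. The first episode then has conditional expected cost at least $r/4$. Averaging over $\omega$ gives $R_1=\infty$. The argument does not use (C1), so it applies to both algorithms. ∎
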